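\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\T{\mathsf{T}}
\def\cY{\mathcal{Y}}
\def\Regret{\mathrm{Regret}}
\def\Cov{\mathrm{Cov}}

\title{Gradient Equilibrium under Ensembling: \\ A Characterization and Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each of $K$ online predictors is in gradient equilibrium, with an
average gradient of order $1/T$. We ask whether some deterministic choice of
averaging weights keeps this equilibrium while having no regret to the best
predictor. For differentiable convex losses, under regularity conditions, we
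determine exactly when it does. In one dimension, every expected gradient must
be log-concave in magnitude on each side of its zero. This holds for squared,
logistic and Poisson losses, and fails for Huber and expectile losses. In two or
more dimensions, the loss must be quadratic. For the quantile loss at level
$\tau$, we find the exact size of the failure: the best coverage that a
deterministic no-regret ensemble can guarantee is $K\tau^2/(K-1+\tau)$, which
decreases to $\tau^2$. A coverage gap remains even if the predictors are
quantile trackers that differ only in their learning rates. This rules out the
ensemble-level coverage guarantee left open by Angelopoulos, Jordan and
Tibshirani, for every deterministic no-regret weighting scheme.
\end{abstract}

\section{Introduction}

An online predictor is in \emph{gradient equilibrium} if the gradients of the
losses it incurs average out to zero. Angelopoulos, Jordan and Tibshirani
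\cite{AJT25} introduced this property, which includes unbiasedness and quantile
coverage as special cases. They showed that post hoc gradient updates enforce it
on arbitrary sequences, often at the rate $1/T$. They also observed that it is
compatible with having no regret to a fixed parameter.

In practice there are usually several base models and several plausible learning
rates, and the resulting predictors are averaged with weights learned online.
Section 5.4 of \cite{AJT25} does this for quantile trackers, using mirror
descent. In their experiment the ensemble attains the target coverage and
roughly the loss of its best member. A coverage theorem for the ensemble is left
open.

We show that no deterministic weighting scheme can guarantee both properties,
and we identify the losses for which the same obstruction occurs. In Section
\ref{sec:smooth}, we characterize the differentiable losses whose equilibrium
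can be preserved. In Section \ref{sec:quantile}, we compute the best coverage
available under the quantile loss, and we treat the exact setting of
\cite{AJT25}. Section \ref{sec:discussion} concludes. The longer proofs are in
the appendix.

\subsection{Ensembles}

Let $\ell(\theta,y)$ be a loss that is convex in $\theta \in \R^d$, with
(sub)gradient $g(\theta,y)$. Fix $K \geq 2$. In round $t$, the $K$
\emph{members} announce predictions $\theta^1_t,\dots,\theta^K_t$ in a set
$\Theta \subseteq \R^d$. An \emph{ensemble} then outputs $\theta_t$, as a
deterministic function of these announcements and the past. Finally the response
$y_t \in \cY$ is revealed. We abbreviate $\ell_t = \ell(\cdot,y_t)$ and
$g_t = g(\cdot,y_t)$.

We call the ensemble \emph{convex} if $\theta_t$ always lies in the convex hull
of the announcements. Its weights may depend on all available information,
including the current announcements. Some of our results need only that the
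ensemble is \emph{unanimous}: whenever all members agree, it outputs their
common value. Regret is measured against the best member,
\[
\Regret_T = \sum_{t=1}^T \ell_t(\theta_t) - \min_{k} \sum_{t=1}^T
\ell_t(\theta^k_t),
\]
and \emph{no regret} means $\limsup_{T} \Regret_T/T \leq 0$. Gradient
equilibrium means $\frac1T \sum_{t=1}^T g_t(\theta_t) \to 0$.

\begin{definition}
A sequence of announcements and responses is \emph{balanced} if
\[
\sup_{T \geq 1} \, \max_k \, \bigg\| \sum_{t=1}^T g_t(\theta^k_t) \bigg\|_2
< \infty.
\]
A loss is \emph{poolable} if some convex ensemble has both no regret and
gradient equilibrium on every balanced sequence.
\end{definition}

On a balanced sequence, every member is in equilibrium at the rate $1/T$. If
$\Theta$ is bounded, every such sequence arises from the post hoc scheme of
\cite{AJT25} applied to bounded base predictions. Indeed, for any step size
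$\nu>0$, the base predictions $f^k_t = \theta^k_t + \nu \sum_{i<t}
g_i(\theta^k_i)$ are bounded, and adding a gradient descent offset to $f^k_t$
returns $\theta^k_t$.

Our lower bounds are described through an adversary who reacts to $\theta_t$.
Because the ensemble is deterministic, each construction yields a single fixed
sequence. Table \ref{tab:summary} collects the conclusions for common losses.

\begin{table}[htb]
\centering
\begin{tabular}{lcl}
\toprule
Loss & Poolable & Reason \\
\midrule
Squared, any dimension & yes & quadratic \\
Logistic or Poisson, $d=1$ & yes & log-concave expected gradients \\
Exponential, with means in $[a,b]$ & iff $b \leq 2a$ & threshold for
  log-concavity \\
Huber or expectile & no & log-concavity fails \\
Logistic with three or more classes & no & $d \geq 2$ and not quadratic \\
Quantile at level $\tau$ & no & best coverage is $K\tau^2/(K-1+\tau)$ \\
\bottomrule
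\end{tabular}
\caption{\it Losses whose equilibrium can and cannot be preserved by a no-regret
convex ensemble. The domains are specified in Sections \ref{sec:examples} and
\ref{sec:quantile}.}
\label{tab:summary}
\end{table}

\subsection{An illustrative example}
\label{sec:illustration}

Either goal is easy alone. Copying one member gives equilibrium, and exponential
weighting gives no regret. To see informally why the goals conflict, consider
the quantile loss, with one member announcing $0$ and the others announcing $1$.
If the ensemble outputs $1$, the response $0$ makes its loss exceed the members'
average loss. If it outputs anything less than $1$, the response $1$ leaves it
uncovered, although only one of the $K$ members is uncovered. The first outcome
builds up regret. The second builds up errors faster than the members do. The
members can then make their remaining errors in rounds where they all agree, and
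the ensemble must err along with them. Section \ref{sec:sharp} turns this into a
sharp bound.

\subsection{Related work}

\subsubsection{Historical roots}

Competing with the best member is the problem of prediction with expert advice
\cite{CL06}. Vovk \cite{Vov98} characterized, through a condition on the loss,
when constant regret is possible. Our characterization is of the same kind, with
equilibrium as the extra demand. Its positive half uses Blackwell's
approachability argument \cite{Bla56}, and our lower bounds use his idea of
separating the target with a fixed linear combination of the objectives.

It is known that aggregation can destroy a property shared by the members.
Ranjan and Gneiting \cite{RG10} show that nontrivial fixed averages of distinct
calibrated probability forecasts are uncalibrated. The closest earlier question
is that of Blum, Gunasekar, Lykouris and Srebro \cite{BGLS18}. They ask whether
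experts that are individually non-discriminatory can be combined without regret,
and prove an impossibility result for equalized odds. Mannor, Tsitsiklis and Yu
\cite{MTY09} prove an impossibility result for regret under long-run
constraints, where the comparator need only be feasible in hindsight. In our
setting, every member is feasible at every time.

\subsubsection{Recent developments}

Quantile tracking comes from online conformal prediction \cite{GC21,ACT23}, and
ensembles over its learning rate appear in \cite{Zaf22,GC24,AJT25}. Gibbs and
Cand\`es \cite[Theorem 3.2]{GC24} prove long-run coverage when one member is
\emph{sampled} using slowly changing weights. They also give a deterministic
averaged version, to which they transfer the regret bound. Our results show that
no averaging rule inherits both guarantees. Gasparin and Ramdas \cite{GR24}
combine prediction sets of miscoverage $\alpha$ by a weighted vote. They obtain
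miscoverage $2\alpha$ under a negative correlation assumption, and set size
within a factor of two of the best. For quantiles we obtain miscoverage below
$2\alpha-\alpha^2$, with no such assumption and with no regret in quantile loss,
and we show that our constant is optimal.

Lee et al.\ \cite{LHJT26} prove that gradient equilibrium and approachability
are algorithmically equivalent. Ding et al.\ \cite{DGT25} and Zhang et al.\
\cite{Zha26} study equilibrium under constraints, and the latter give examples
where it is unattainable. Under our convex hull constraint it is always
attainable, and the difficulty is to attain it together with no regret.
Relations between regret and coverage are developed in \cite{RKR25,LDO26}, and
the statistical cost of enforcing coverage in \cite{GBM26}. We know of no
earlier characterization of poolable losses, and no earlier coverage lower bound
that holds for all deterministic no-regret ensembles.

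\section{Differentiable losses}
\label{sec:smooth}

In this section $\Theta \subseteq \R^d$ is compact and convex with nonempty
interior, and $\cY$ is a compact metric space. We make three assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item Each $\ell(\cdot,y)$ is convex and differentiable on a neighborhood of
  $\Theta$, and $\ell,g$ are continuous on $\Theta \times \cY$.
\item For each interior point $\theta$ and each $u \neq 0$, there is a $y$ with
  $u^\T g(\theta,y) < 0$.
\item If $d \geq 2$, then each $\ell(\cdot,y)$ is three times continuously
  differentiable, with positive definite Hessian, on the interior of $\Theta$.
\end{enumerate}
Assumption (A2) says that an interior prediction can turn out to be wrong in any
direction.

\subsection{A characterization of poolable losses}

For a distribution $Q$ on $\cY$ and a vector $s \in \R^d$, define
\[
L_Q(\theta) = \int \ell(\theta,y) \, dQ(y), \qquad G_Q = \nabla L_Q, \qquad
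h_{Q,s} = L_Q + s^\T G_Q.
\]
We write $h_{y,s}$ when $Q$ is a point mass at $y$. The function $h_{Q,s}$ is a
Lagrangian for our two goals, with multiplier $s$ on the gradient. Recall that a
function is quasiconvex if its sublevel sets are convex.

\begin{proposition}
\label{prop:main}
Under (A1)--(A3), and for any $K \geq 2$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The loss is poolable.
\item The function $h_{Q,s}$ is quasiconvex on $\Theta$, for all $Q$ and $s$.
\item If $d=1$: for all $Q$, the function $\log|G_Q|$ is concave on each of the
  intervals $\{G_Q<0\}$ and $\{G_Q>0\}$. \\
  If $d \geq 2$: for all $y$, the function $\ell(\cdot,y)$ is a quadratic
  polynomial on $\Theta$.
\end{enumerate}
When these hold, there is a convex ensemble for which
\begin{equation}
\label{eq:joint}
\max\bigg\{ \Regret_T, \, \bigg\| \sum_{t=1}^T g_t(\theta_t) \bigg\|_2 \bigg\}
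\end{equation}
is $O(\sqrt T)$ on every balanced sequence. When they fail, there are constants
$c,C>0$ such that every convex ensemble has a balanced sequence on which
\eqref{eq:joint} is at least $cT-C$, for all $T$.
\end{proposition}

The proposition follows from the five lemmas in the next two subsections. Lemma
\ref{lem:suff} gives (b) $\Rightarrow$ (a), with the rate. For $d=1$, Lemma
\ref{lem:logconcave} gives (b) $\Leftrightarrow$ (c), and Lemmas
\ref{lem:adversary} and \ref{lem:ridge1} give the linear lower bound when (b)
fails. For $d \geq 2$, condition (c) makes $s^\T G_Q$ affine, so it implies (b).
Lemmas \ref{lem:adversary} and \ref{lem:ridged} give the lower bound when (c)
fails.

\subsection{Quasiconvex Lagrangians}

We start with the positive direction.

\begin{lemma}
\label{lem:suff}
If (b) holds, then there is a convex ensemble for which \eqref{eq:joint} is
$O(\sqrt T)$ on every balanced sequence.
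\end{lemma}

\begin{proof}
Obtain weights $w_t$ by projected gradient descent on the simplex, with step
sizes $t^{-1/2}$, applied to the bounded linear losses $w \mapsto \sum_k w_k
\ell_t(\theta^k_t)$. These weights have regret $O(\sqrt T)$ \cite{Zin03}. They
also satisfy $\sum_{t \leq T} \|w_{t+1}-w_t\|_1 = O(\sqrt T)$, since projection
is nonexpansive. On a balanced sequence, summation by parts therefore gives
\begin{equation}
\label{eq:abel}
\bigg\| \sum_{t=1}^T \sum_k w_{tk} \, g_t(\theta^k_t) \bigg\|_2 = O(\sqrt T).
\end{equation}

Fix $s$, and consider $f(\theta,Q) = h_{Q,s}(\theta) - \sum_k w_{tk}
h_{Q,s}(\theta^k_t)$. Here $\theta$ ranges over the convex hull of the
announcements, and $Q$ over the distributions on $\cY$ with the weak topology.
Both sets are compact and convex. The function $f$ is continuous, quasiconvex in
$\theta$, and linear in $Q$. Under these conditions Sion's theorem \cite{Sio58}
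states that $\min_\theta \max_Q f = \max_Q \min_\theta f$. The right-hand side
is at most zero, because $\theta$ may be taken to be the best announcement for
$Q$. Thus there is a $\theta_t$ in the hull such that, whatever $y_t$ is,
\[
r_t + s^\T e_t \leq 0, \quad \text{where} \quad
r_t = \ell_t(\theta_t) - \sum_k w_{tk} \ell_t(\theta^k_t), \quad
e_t = g_t(\theta_t) - \sum_k w_{tk} g_t(\theta^k_t).
\]
Let $R_t = (\sum_{i \leq t} r_i)_+$ and $E_t = \sum_{i \leq t} e_i$. In round
$t$, use $s = E_{t-1}/(1+R_{t-1})$. Then $R_{t-1} r_t + E_{t-1}^\T e_t \leq
-r_t$, so
\[
R_t^2 + \|E_t\|_2^2 \leq R_{t-1}^2 + \|E_{t-1}\|_2^2 - 2r_t + r_t^2 +
\|e_t\|_2^2.
\]
The quantities $r_t,e_t$ are bounded, so $R_T$ and $\|E_T\|_2$ are $O(\sqrt T)$.
Combining this with the regret of $w_t$ and with \eqref{eq:abel} finishes the
proof.
\end{proof}

In one dimension the multiplier $s$ can be eliminated. The proof is in Appendix
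\ref{app:logconcave}.

\begin{lemma}
\label{lem:logconcave}
If $d=1$, then (b) and (c) are equivalent.
\end{lemma}

\subsection{Ridges}

Now fix $s$. A \emph{ridge} is a triple $(x,x',Q)$, with distinct $x,x' \in
\Theta$, such that
\[
h_{Q,s}(x) = h_{Q,s}(x') < h_{Q,s}(\theta), \quad \text{for all $\theta$
strictly between $x$ and $x'$}.
\]
Its \emph{drift} is the vector $G_Q(x') - G_Q(x)$. The ridge is \emph{two-sided}
if $h_{y,s}(x') - h_{y,s}(x)$ takes both signs as $y$ varies.

If two members stand at the ends of a two-sided ridge, then every output between
them is worse than their average, in the Lagrangian, for some response. Playing
these responses may push the members out of equilibrium. The drifts of other
ridges let the adversary restore their equilibrium without giving back its gain.
The next lemma, proved in Appendix \ref{app:adversary}, makes this precise.

\begin{lemma}
\label{lem:adversary}
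Suppose that, for some $s$, there is a two-sided ridge and the drifts of all
ridges span $\R^d$. Then there are $c,C>0$ such that every convex ensemble has a
balanced sequence with
\[
\Regret_T + s^\T \sum_{t=1}^T g_t(\theta_t) \geq cT - C, \quad \text{for all
$T$}.
\]
\end{lemma}

It remains to find the ridges. The proofs of the next two lemmas are in
Appendices \ref{app:ridge1} and \ref{app:ridged}.

\begin{lemma}
\label{lem:ridge1}
If $d=1$ and (b) fails, then the hypothesis of Lemma \ref{lem:adversary} holds.
\end{lemma}

\begin{lemma}
\label{lem:ridged}
If $d \geq 2$ and some $\ell(\cdot,y)$ is not quadratic, then the hypothesis of
Lemma \ref{lem:adversary} holds.
\end{lemma}

The two cases differ for a simple reason. A ridge appears wherever $h_{Q,s}$ has
zero slope and negative curvature along a line. When $d=1$, making the slope zero
already determines $s$. When $d \geq 2$, it leaves $s$ free in a hyperplane, and
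any nonzero third derivative can then be used to make the curvature negative.

\subsection{Examples}
\label{sec:examples}

When $d=1$ and $G_Q$ is twice continuously differentiable, condition (c) is the
Laguerre inequality
\begin{equation}
\label{eq:laguerre}
(G_Q')^2 \geq G_Q \, G_Q''.
\end{equation}

\subsubsection{Generalized linear model losses}

Let $\ell(\theta,y) = \psi(\theta) - y\theta$. Write $\mu = \psi'(\theta)$, and
let $\bar y$ be the mean of $Q$. Assumption (A2) holds if $\mu$ stays in the
convex hull of $\cY$, and \eqref{eq:laguerre} reads $(\psi'')^2 \geq (\mu-\bar
y)\psi'''$. We evaluate it in four cases.
\begin{itemize}
\item For squared loss, $\psi'''=0$, so it holds.
\item For logistic loss with $\cY=\{0,1\}$, it becomes $\mu(1-\mu) \geq
  (\mu-\bar y)(1-2\mu)$. This holds at $\bar y = 0$ and $\bar y = 1$, and hence
  in between.
\item For Poisson loss with $\cY = \{0,\dots,n\}$, it becomes $\mu \geq \mu -
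  \bar y$, which holds.
\item For exponential loss, $\psi(\theta) = -\log(-\theta)$, it becomes $\mu
  \leq 2\bar y$. If $\mu$ and $y$ both range over $[a,b] \subseteq (0,\infty)$,
  the loss is poolable exactly when $b \leq 2a$.
\end{itemize}
The last case shows that smoothness and strong convexity do not suffice.

Multiclass logistic loss, parametrized by the log-odds against a reference
class, satisfies (A1)--(A3). With three or more classes it is not poolable,
however small $\Theta$ is. By contrast, averaging the members'
\emph{probabilities} gives $r_t \leq 0$ and $e_t = 0$ in the proof of Lemma
\ref{lem:suff}, and so achieves both goals. Thus probabilities can always be
averaged safely, whereas logits can be averaged safely only for two classes.

\subsubsection{Huber and expectile losses}

Let $\Theta = \cY = [-2,2]$. For Huber loss, $g(\theta,y)$ is $\theta-y$ clipped
to $[-1,1]$. If $Q$ has mass $3/4$ at $-2$ and $1/4$ at $2$, then $G_Q(1) = 1/2$
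and the slope of $G_Q$ jumps upward at $1$. Hence $\log G_Q$ is not concave.

For expectile loss at level $\tau$, $g(\theta,y) = |\tau - 1\{y \leq \theta\}|
(\theta-y)$. If $\tau<1/2$ and $Q$ is uniform on $\{-2,0\}$, then $G_Q(0)>0$ and
the slope jumps upward at $0$. The case $\tau>1/2$ follows by reflection. So the
mean is the only poolable expectile.

\section{Quantile losses}
\label{sec:quantile}

Fix $\tau \in (0,1)$ and let $\alpha = 1-\tau$. We say that $\theta$
\emph{misses} $y$ if $y>\theta$, and \emph{covers} it otherwise. The quantile
loss and its subgradient are
\[
\ell(\theta,y) = (1\{y>\theta\} - \alpha)(y-\theta), \qquad
g(\theta,y) = \alpha - 1\{y>\theta\}.
\]
Let $m_t$ and $m^k_t$ indicate a miss by the ensemble and by member $k$. Define
\[
\Cov_T = 1 - \frac1T \sum_{t=1}^T m_t, \qquad
N^k_t = \sum_{i<t} (m^k_i - \alpha).
\]
Gradient equilibrium now says that $\Cov_T \to \tau$, and a sequence is balanced
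when all $N^k_t$ stay bounded.

\subsection{The optimal coverage}
\label{sec:sharp}

In this subsection announcements and responses lie in $[0,1]$. The critical
coverage level is
\[
\tau_K = \frac{K\tau^2}{K-1+\tau}.
\]
For $\tau = 0.9$ it is about $0.853$ with two members and $0.820$ with eight,
and it tends to $0.81$.

\begin{proposition}
\label{prop:lower}
For every unanimous ensemble and every $\epsilon>0$, there is a balanced
sequence on which
\[
\Cov_T \leq \tau_K + \epsilon + \frac{K \, \Regret_T + 1}{T}, \quad \text{for
all $T$}.
\]
\end{proposition}

\begin{proof}
We use the example of Section \ref{sec:illustration}, and shrink the distance
between the members as their misses accumulate. Let $a = K\tau/(K-\alpha) \in
(0,1)$. Since $a(1-\alpha/K) = \tau$, we have
\begin{equation}
\label{eq:a}
1-\tau_K = 1 - a\tau = \alpha \big( 1 + a(1-1/K) \big).
\end{equation}
Let $\bar m_t$ and $\bar N_t$ be the averages of $m^k_t$ and $N^k_t$ over $k$.
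Define
\[
a_t = a + \epsilon \bar N_t, \qquad \delta_t = (1-a_t/K)_+, \qquad
r_t = \ell_t(\theta_t) - \frac1K \sum_k \ell_t(\theta^k_t).
\]
We will arrange that, in every round,
\begin{equation}
\label{eq:step}
K r_t + m_t - a_t(\bar m_t - \alpha) \geq 1-\tau_K.
\end{equation}

If $\bar N_t<0$, all members announce $0$ and $y_t=1$. By unanimity $r_t=0$ and
$m_t=1$. The left-hand side of \eqref{eq:step} is then $1-a_t\tau \geq 1-a\tau$.

If $\bar N_t \geq 0$, one member with the fewest past misses announces $0$, and
the others announce $\delta_t$. There are two cases.
\begin{itemize}
\item If $\theta_t \geq \delta_t$, let $y_t = 0$. Then $m_t = \bar m_t = 0$ and
  $K r_t \geq \alpha\delta_t$.
\item If $\theta_t < \delta_t$, let $y_t = \delta_t$. Unanimity forces
  $\delta_t>0$, so $\delta_t = 1-a_t/K$. Here $m_t=1$, $\bar m_t = 1/K$ and
  $K r_t \geq -\tau\delta_t$.
\end{itemize}
In both cases the left-hand side of \eqref{eq:step} is at least $\alpha(\delta_t
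+ a_t) \geq \alpha(1 + a_t(1-1/K))$. As $a_t \geq a$, the claim \eqref{eq:step}
follows from \eqref{eq:a}.

The members' miss counts differ by at most one. Also $\bar N_t$ falls only when
it is nonnegative, and rises only when $a_t<K$. Hence $-1 \leq \bar N_t \leq
K/\epsilon+1$, and the sequence is balanced. Finally, $\bar m_t - \alpha = \bar
N_{t+1} - \bar N_t$, so
\[
\sum_{t=1}^T a_t(\bar m_t-\alpha) = a \bar N_{T+1} + \frac\epsilon2 \bigg( \bar
N_{T+1}^2 - \sum_{t=1}^T (\bar m_t-\alpha)^2 \bigg) \geq -1-\epsilon T.
\]
Summing \eqref{eq:step} and using $\sum_{t \leq T} r_t \leq \Regret_T$ gives the
result.
\end{proof}

The level $\tau_K$ is attained by a small correction to any weighting scheme.
Let $\mu_t$ be the output of an arbitrary convex ensemble. Starting from
$c_1=0$, set
\begin{equation}
\label{eq:wrapper}
\theta_t = \text{$\mu_t + c_t$ clipped to $\Big[ \min_k \theta^k_t, \, \max_k
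\theta^k_t \Big]$}, \qquad c_{t+1} = c_t + \frac{e_t}{\sqrt t}.
\end{equation}
Ordinarily $e_t = m_t-\alpha$. We skip the update, setting $e_t=0$, if $c_t>0$
and every member misses, or if $c_t<0$ and every member covers. Suspending an
integrator in this way is akin to the anti-windup rules used in control
\cite{AR89}. The next result is proved in Appendix \ref{app:upper}.

\begin{proposition}
\label{prop:upper}
On every sequence, the convex ensemble \eqref{eq:wrapper} satisfies
\[
\sum_{t=1}^T \ell_t(\theta_t) \leq \sum_{t=1}^T \ell_t(\mu_t) + 3\sqrt T, \qquad
\Cov_T \geq \frac{K\tau}{K-1+\tau} \, \overline{\Cov}_T - \frac{4}{\sqrt T},
\]
where $\overline{\Cov}_T$ is the average coverage of the members.
\end{proposition}

Take $\mu_t = \sum_k w_{tk}\theta^k_t$, with the weights from Lemma
\ref{lem:suff}. Then \eqref{eq:wrapper} has regret $O(\sqrt T)$, and $\liminf_T
\Cov_T \geq \tau_K$ on every balanced sequence. By Proposition \ref{prop:lower},
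no larger constant can be guaranteed by a unanimous no-regret ensemble.

\subsection{Ensembles over learning rates}

The members in Proposition \ref{prop:lower} correspond to different base models.
In \cite[Section 5.4]{AJT25} they share one base model and differ only in their
learning rates.\footnote{We follow the description in the text of that section,
in which each member is a quantile tracker with its own step size, and so is
updated from its own errors.} Taking the base prediction to be zero, member $k$
is the quantile tracker
\begin{equation}
\label{eq:tracker}
\theta^k_1 = 0, \qquad \theta^k_{t+1} = \theta^k_t + \nu_k(m^k_t-\alpha).
\end{equation}
The adversary now controls only the responses. This is still enough, for every
grid of learning rates. The proof is in Appendix \ref{app:trackers}.

\begin{proposition}
\label{prop:trackers}
Fix $\tau \in (0,1)$ and $0<\nu_1<\dots<\nu_K$. There are constants $b,c,C>0$
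with the following property. For every convex ensemble of the trackers
\eqref{eq:tracker}, there are responses in $[-b,b]$ such that the sequence is
balanced and
\[
\Cov_T \leq \tau - c + C \, \frac{(\Regret_T)_+ + 1}{T}, \quad \text{for all
$T$}.
\]
\end{proposition}

\begin{remark}
The constants do not depend on the ensemble. Exponentiated gradient weights with
a constant step size $\eta$ have $\limsup_T \Regret_T/T = O(\eta)$ \cite{CL06}.
So the mirror descent ensemble of \cite{AJT25} undercovers by at least $c/2$ on
some bounded sequence, for each sufficiently small $\eta$. Decaying the step
size, or switching to any other deterministic no-regret weights, does not close
the gap.
\end{remark}

\section{Discussion}
\label{sec:discussion}

For the quantile loss, we have shown that four properties are incompatible:
determinism, unanimity, no regret and gradient equilibrium. Any three can be
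achieved together. Copying one member gives up only no regret, and ordinary
averaging gives up only equilibrium. Sampling member $k$ with probability
$w_{tk}$ gives up only determinism, by \eqref{eq:abel}, as in \cite{GC24}.
Removing the clipping and skipping from \eqref{eq:wrapper} gives up only
unanimity: the same proof yields the same loss bound, together with
$|\Cov_T-\tau| \leq 4/\sqrt T$. A deterministic pipeline that needs worst-case
coverage should therefore recalibrate after ensembling, even when every member
is already calibrated.

Our lower bounds concern worst-case sequences, so they are consistent with the
experiments in \cite{AJT25}. Two questions remain open. We have not found the
optimal gap in Proposition \ref{prop:trackers}, which Proposition
\ref{prop:upper} (after rescaling) bounds by $\tau-\tau_K$. We also do not know
for which poolable losses a no-regret convex ensemble can keep the members' full
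$1/T$ rate, in place of the $1/\sqrt T$ rate proved here.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:logconcave}}
\label{app:logconcave}

Fix $Q$. The function $G = G_Q$ is continuous and nondecreasing. We show that
$h = h_{Q,s}$ is quasiconvex for all $s>0$ if and only if $\log|G|$ is concave
on $I = \{G<0\}$. Reflecting $\theta$ then handles $s<0$ and $\{G>0\}$, while
$s=0$ is trivial.

We use the fact that a continuous function on a compact interval is quasiconvex
exactly when it is first nonincreasing and then nondecreasing, where either part
may be empty. For $s>0$, the function $h$ is nondecreasing to the right of $I$.
So it is quasiconvex on $\Theta$ if and only if it is quasiconvex on $I$.

On $I$, let $p = -G$ and $q(\theta) = e^{\theta/s} p(\theta)$. As Stieltjes
measures,
\[
dh = -p \, d\theta - s \, dp = -s e^{-\theta/s} \, dq.
\]
Thus $h$ is nonincreasing on a subinterval exactly when $q$ is nondecreasing
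there, and vice versa. It follows that $h$ is quasiconvex on $I$ if and only if
$\log q = \log p + \theta/s$ is quasiconcave on $I$.

If $\log p$ is concave, this holds for every $s>0$. Otherwise there are three
points of $I$ whose two consecutive chords on the graph of $\log p$ have slopes
$\sigma_1 < \sigma_2$. Since $p$ is nonincreasing, $\sigma_2 \leq 0$. Choose
$s>0$ with $\sigma_1 < -1/s < \sigma_2$. Then $\log q$ is strictly smaller at
the middle point than at both others, so it is not quasiconcave.

\subsection{Proof of Lemma \ref{lem:adversary}}
\label{app:adversary}

Members $3,\dots,K$, if any, copy member 2. Define
\[
S_t = \sum_{i<t} \frac{g_i(\theta^1_i) + g_i(\theta^2_i)}{2}, \qquad
D_t = \sum_{i<t} \big( g_i(\theta^2_i) - g_i(\theta^1_i) \big), \qquad
z_t = h_{y_t,s}(\theta_t) - \frac{h_{y_t,s}(\theta^1_t) +
h_{y_t,s}(\theta^2_t)}{2}.
\]
Let $\Gamma$ bound $\|g\|_2$ and all possible values of $|z_t|$.

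Suppose the members stand at the ends of the two-sided ridge. The maximum of
$z_t$ over $y_t$ is a continuous function of $\theta_t$. It is positive at the
endpoints because the ridge is two-sided. It is positive between them by
averaging over the ridge's distribution. Hence it is at least some $\gamma>0$ on
the whole segment.

Fix an interior point $x_0$, and fix $d$ ridges whose drifts
$\Delta_1,\dots,\Delta_d$ form a basis. By (A2) and compactness of the unit
sphere, there is $\rho \in (0,\Gamma]$ such that, for all $u$,
\[
\min_y u^\T g(x_0,y) \leq -\rho\|u\|_2, \qquad
\max_j |u^\T \Delta_j| \geq \rho\|u\|_2.
\]
Set $M = 4\Gamma^2/\rho$ and $\kappa = \gamma/(8\Gamma M + 8\Gamma^2)$, and
write
\[
\zeta_t = z_t - \kappa \big( \|D_{t+1}\|_2^2 - \|D_t\|_2^2 \big).
\]
The adversary uses three types of rounds.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\|S_t\|_2 > M$. Both members announce $x_0$, and $y_t$ satisfies
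  $S_t^\T g(x_0,y_t) \leq -\rho\|S_t\|_2$. Then $D_{t+1}=D_t$ and $\zeta_t=0$.
  Moreover $\|S_{t+1}\|_2^2 \leq \|S_t\|_2^2 - \rho\|S_t\|_2$, so
  $\|S_{t+1}\|_2 \leq \|S_t\|_2 - \rho/2$.

\item Suppose $\|S_t\|_2 \leq M$ and $\|D_t\|_2 \leq M$. The members announce
  the ends of the two-sided ridge, and $y_t$ is chosen so that $z_t \geq
  \gamma$. Since $\|D_{t+1}-D_t\|_2 \leq 2\Gamma$, we get $\zeta_t \geq
  \gamma/2$.

\item Suppose $\|S_t\|_2 \leq M$ and $\|D_t\|_2 > M$. The members announce the
  ends of one of the $d$ ridges, with distribution $Q$. The ridge and the order
  of its ends are chosen so that $D_t^\T (G_Q(\theta^2_t) - G_Q(\theta^1_t))
  \leq -\rho\|D_t\|_2$. Given $\theta_t$, the mean of $z_t$ over $y_t \sim Q$ is
  nonnegative. So the mean of $\zeta_t$ is at least $\kappa(2\rho\|D_t\|_2 -
  4\Gamma^2) \geq \kappa\rho\|D_t\|_2$. Choose a response with $\zeta_t \geq
  \kappa\rho\|D_t\|_2$.
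\end{enumerate}

By (i), we always have $\|S_t\|_2 \leq M+\Gamma$. In a round of type (iii),
\[
\kappa \big( \|D_{t+1}\|_2^2 - \|D_t\|_2^2 \big) \leq \Gamma -
\kappa\rho\|D_t\|_2.
\]
Therefore $\|D_t\|_2 \leq \max\{M, \Gamma/(\kappa\rho)\} + 2\Gamma$ for all $t$,
and the sequence is balanced.

Let $T'$ count the rounds of types (ii) and (iii) up to $T$. Then $0 \leq
\|S_{T+1}\|_2 \leq \Gamma T' - \rho(T-T')/2$, so $T' \geq \rho
T/(\rho+2\Gamma)$. Consequently
\[
\Regret_T + s^\T \bigg( \sum_{t=1}^T g_t(\theta_t) - S_{T+1} \bigg) \geq
\sum_{t=1}^T z_t \geq \sum_{t=1}^T \zeta_t \geq \min\{\gamma/2, \, \kappa\rho
M\} \, \frac{\rho T}{\rho+2\Gamma}.
\]
As $S_{T+1}$ is bounded, the lemma follows.

\subsection{Proof of Lemma \ref{lem:ridge1}}
\label{app:ridge1}

Since (b) fails, there are $Q$, $s \neq 0$, and $x_1<x_2<x_3$ with
$h_{Q,s}(x_2) > \max\{h_{Q,s}(x_1), h_{Q,s}(x_3)\}$. The inequality is strict,
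so we may take the points to be interior. We may also take $Q$ to have full
support, by mixing in a little of a distribution that does. Choose a level
strictly between the two sides of the inequality. Let $(x,x')$ be the component
containing $x_2$ of the set where $h_{Q,s}$ exceeds this level. Then $(x,x',Q)$
is a ridge.

Its drift is nonzero. Otherwise the monotone function $G_Q$ would be constant on
$[x,x']$, and $h_{Q,s}$ would be affine there.

It remains to check that the ridge is two-sided. The function $\phi(y) =
h_{y,s}(x') - h_{y,s}(x)$ is continuous and has mean zero under $Q$. By full
support, it suffices to find one $y$ with $\phi(y) \neq 0$. If $s>0$, use (A2)
to pick $y$ with $g(x,y)>0$. On $[x,x']$, the function $\ell(\cdot,y)$ is then
strictly increasing and $s g(\cdot,y)$ is nondecreasing, so $\phi(y)>0$. If
$s<0$, pick $y$ with $g(x',y)<0$. The same reasoning gives $\phi(y)<0$.

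\subsection{Proof of Lemma \ref{lem:ridged}}
\label{app:ridged}

Choose $y_0$ and an interior point $x$ with $\nabla^3 \ell(x,y_0) \neq 0$. By
compactness of the sphere, there is a finite set $\cY_0 \ni y_0$ that suffices
for (A2) at $x$. Let $Q$ have support exactly $\cY_0$, with enough mass at $y_0$
that $A = \nabla^3 L_Q(x)$ is nonzero. Write $H = \nabla^2 L_Q(x)$, $H_y =
\nabla^2\ell(x,y)$, and $\xi = H^{-1} G_Q(x)$.

\paragraph{Choosing a direction.}

Let $V$ be the open set of vectors $v$ for which $A[v,v,\cdot]$ and $Hv$ are
linearly independent. We claim that $V$ is nonempty. If it were empty, the
gradient of the cubic $v \mapsto A[v,v,v]$ would be everywhere normal to the
ellipsoid $\{v^\T H v = 1\}$. This ellipsoid is connected because $d \geq 2$, so
the cubic would be constant on it. Being odd, the cubic would vanish, which
contradicts $A \neq 0$.

Next, there is a $y_1 \in \cY_0$ with $q = g(x,y_1) - H_{y_1}\xi \neq 0$.
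Otherwise $g(x,y) = H_y\xi$ on $\cY_0$. These gradients would then all vanish
(if $\xi=0$) or all have positive inner product with $\xi$. Either case
contradicts the choice of $\cY_0$. Since $V$ is open and nonempty, we can fix $v
\in V$ with $v^\T q \neq 0$.

\paragraph{Choosing the multiplier.}

As $v \in V$, there is a vector $n$ with $v^\T H n = 0$ and $A[v,v,n]<0$.
Multiplying $n$ by a large positive number, we can ensure that
\begin{equation}
\label{eq:n}
v^\T H v + A[v,v,n-\xi] < 0, \qquad v^\T q + v^\T H_{y_1} n \neq 0.
\end{equation}
Set $s = n-\xi$.

For a distribution $P$ on $\cY_0$ and a vector $v'$, call $(P,v')$ a
\emph{crest} if $r \mapsto h_{P,s}(x+rv')$ has zero first derivative and
negative second derivative at $r=0$. A crest gives ridges $(x+r_-v', x+r_+v',
P)$ with $r_-<0<r_+$ arbitrarily close to zero. Their drifts, divided by
$r_+-r_-$, converge to $\nabla^2 L_P(x) v'$. Subspaces are closed, so this
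vector lies in the span of the drifts.

\paragraph{A two-sided ridge.}

The pair $(Q,v)$ is a crest. Its first derivative is $v^\T (G_Q(x) + Hs) = v^\T
H n = 0$, and its second derivative is the first quantity in \eqref{eq:n}. The
derivative of $h_{y_1,s}$ along $v$ at $x$ is the second quantity in
\eqref{eq:n}. Hence $h_{y_1,s}$ takes different values at the two ends of a
short enough ridge from this crest. The difference between the ends has mean
zero under $Q$, and $Q$ gives positive mass to $y_1$. So the difference takes
both signs.

\paragraph{The drifts span.}

Let $Q_\epsilon$ mix $Q$ with a point mass of weight $\epsilon \geq 0$ at $y_1$,
and let $H_\epsilon = \nabla^2 L_{Q_\epsilon}(x)$. Since $G_{Q_\epsilon}(x) -
H_\epsilon\xi = \epsilon q$, we have
\[
\nabla h_{Q_\epsilon,s}(x) = H_\epsilon n_\epsilon, \quad \text{where} \quad
n_\epsilon = n + \epsilon H_\epsilon^{-1} q.
\]
Put $u = Hv$. By continuity of the second derivative, there is an open
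neighborhood $U$ of $u$ such that, for all small $\epsilon \geq 0$, the pair
$(Q_\epsilon, H_\epsilon^{-1}u')$ is a crest whenever $u' \in U \cap
n_\epsilon^\perp$. This set is nonempty for small $\epsilon$, because $u \perp
n$ and $n_\epsilon \to n \neq 0$. It is relatively open in $n_\epsilon^\perp$,
so the span of the drifts contains this whole hyperplane.

For small $\epsilon>0$, we have $u^\T n_\epsilon = \epsilon \, v^\T H
H_\epsilon^{-1} q \neq 0$, whereas $u^\T n_0 = 0$. Thus the span contains two
distinct hyperplanes, and it equals $\R^d$.

\subsection{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

If $c_t \geq 1$, then $\theta_t$ is the largest announcement. Either it covers
or the update is skipped, so $e_t \leq 0$. Likewise $c_t \leq -1$ implies $e_t
\geq 0$. Hence $|c_t| \leq 2$ for all $t$. Substituting $e_t = \sqrt t
(c_{t+1}-c_t)$ and summing by parts gives
\begin{equation}
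\label{eq:offset}
\bigg| \sum_{t=1}^T e_t \bigg| \leq 4\sqrt T, \qquad
-\sum_{t=1}^T c_t e_t = \sum_{t=1}^T \bigg( \frac{\sqrt t}{2}(c_t^2 - c_{t+1}^2)
+ \frac{e_t^2}{2\sqrt t} \bigg) \leq 3\sqrt T.
\end{equation}

Let $u_t = \theta_t-\mu_t$, which lies between $0$ and $c_t$. By convexity,
$\ell_t(\theta_t) - \ell_t(\mu_t) \leq -(m_t-\alpha)u_t$. We claim that this is
at most $-c_t e_t$. For $c_t>0$ there are three cases.
\begin{itemize}
\item If the ensemble covers, the claim is $\alpha u_t \leq \alpha c_t$.
\item If every member misses, the claim is $-\tau u_t \leq 0$.
\item Otherwise $\theta_t < y_t \leq \max_k \theta^k_t$. No clipping occurred,
  so $u_t=c_t$ and equality holds.
\end{itemize}
For $c_t<0$, exchange the roles of missing and covering. The case $c_t=0$ is
trivial. Summing the claim and applying \eqref{eq:offset} proves the loss bound.

Among the first $T$ rounds, let $T_1$ count those in which the ensemble covers.
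Let $T_2$ count those in which it misses and some member covers, and let $T_3$
count those in which every member misses. In these rounds we have $e_t \geq
-\alpha$, $e_t = \tau$ and $e_t \geq 0$, respectively. So \eqref{eq:offset}
gives $\tau T_2 \leq \alpha T_1 + 4\sqrt T$.

Whenever the ensemble misses, the lowest member misses too. Hence $T_2/K + T_3
\leq (1-\overline{\Cov}_T)T$, and
\[
T_1 = T - T_2 - T_3 \geq \overline{\Cov}_T \, T - \frac{K-1}{K} \cdot
\frac{\alpha T_1 + 4\sqrt T}{\tau}.
\]
Rearranging gives $(K-\alpha) T_1 \geq K\tau \, \overline{\Cov}_T \, T -
4(K-1)\sqrt T$. Dividing by $(K-\alpha)T$ proves the coverage bound.

\subsection{Proof of Proposition \ref{prop:trackers}}
\label{app:trackers}

The adversary repeats a cycle in which tracker 2 has smaller loss than tracker
1. If the ensemble moves below tracker 1 in the first stage of the cycle, it is
given an extra miss, which it never gets to offset.

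We have $\theta^k_t = \nu_k N^k_t$. Write $N$ for the current value of $N^1_t$.
We say that the trackers are in \emph{state $j$} if $N^k_t = N+1$ for $2 \leq k
\leq j$, and $N^k_t = N$ for all other $k$. Let $n \geq 1$ be a constant to be
chosen, and let $b = \nu_K(n+2)$. The construction keeps $-n-2<N<1$, so all
announcements lie in $(-b,b)$ and the sequence is balanced.

An \emph{up} move is the response $b$. Everyone misses, and $N$ rises by $\tau$.
A \emph{down} move is the response $-b$. Everyone covers, and $N$ falls by
$\alpha$. Neither move changes the state.

\paragraph{The cycle.}

Each cycle begins in state 1 with $N \in (-1,0]$, as is the case at $t=1$. It
has three stages.
\begin{enumerate}
\item \emph{Descent.} Tracker 1 is highest, so $\theta_t \leq \theta^1_t$. If
  $\theta_t<\theta^1_t$, play $y_t = \theta^1_t$ and end the stage; we call this
  a \emph{catch}. Otherwise, move down if $N>-n$. If instead $N \leq -n$, play
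  $y_t = (\theta^1_t+\theta^2_t)/2$ and end the stage. With either ending we
  have $N<0$, since no catch is possible when all trackers agree. So tracker 1
  covers, all other trackers miss, and the state becomes $K$.

\item \emph{Ascent.} Move up while $N \leq -1$. Afterwards $N \in (-1,0]$.

\item \emph{Reset.} Do the following for $j=K,\dots,2$. In state $j$ with $N \in
  (-1,0]$, tracker $j$ is strictly highest. As long as $\theta_t = \theta^j_t$,
  move down if $N-\alpha>-1$, and up otherwise. These \emph{waiting} rounds keep
  $N$ in $(-1,0]$. When $\theta_t<\theta^j_t$, play $y_t = \theta^j_t$. Tracker
  $j$ covers, while the ensemble and all other trackers miss, so the state
  becomes $j-1$. Then move down while $N>0$.
\end{enumerate}
A run of waiting rounds may last forever. In every round other than a catch,
$m_t = m^1_t$. In a catch, $m_t=1$ and $m^1_t=0$. If $J_T$ counts the catches up
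to $T$, then
\begin{equation}
\label{eq:catches}
\Cov_T = \tau - \frac{N^1_{T+1} + J_T}{T}.
\end{equation}

\paragraph{Regret within a cycle.}

Let $r_t = \ell_t(\theta_t) - \frac12(\ell_t(\theta^1_t) + \ell_t(\theta^2_t))$,
so that $\sum_{t \leq T} r_t \leq \Regret_T$. Below, $O(1)$ depends only on
$\tau$ and the learning rates, and not on $n$. With $\sigma^k_t = m^k_t-\alpha$,
we have the identity
\begin{equation}
\label{eq:identity}
\ell_t(\theta^k_t) = \sigma^k_t y_t + \frac{\nu_k}{2} \Big( (\sigma^k_t)^2 +
(N^k_t)^2 - (N^k_{t+1})^2 \Big).
\end{equation}

Consider $W$ consecutive waiting rounds in state $j \geq 2$. The ensemble equals
tracker $j$, all $\sigma^k_t$ agree, and $|N^k_t| \leq 1$. When we apply
\eqref{eq:identity} to $r_t$, the terms in $y_t$ cancel and the terms in $N^k_t$
telescope. The sum of $r_t$ over these rounds is therefore at least $\kappa W -
O(1)$, where
\[
\kappa = \frac{(\nu_2-\nu_1) \min\{\alpha,\tau\}^2}{4} > 0.
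\]
The reset stage has $O(1)$ other rounds. In them $|N^k_t| \leq 2$, so $|r_t| =
O(1)$ because the loss is 1-Lipschitz.

Now consider the first two stages of a cycle with no catch. We have $|N^k_t|
\leq 1$ at the start of the descent and at the end of the ascent. The down moves
contribute at most $\alpha(n+2)$ to $\sum_t (\sigma^1_t)^2$, and the up moves at
most $\tau(n+2)$. Only the last round of the descent has $\sigma^2_t \neq
\sigma^1_t$. In that round $\sigma^2_t - \sigma^1_t = 1$ and $y_t \leq
-(\nu_1+\nu_2)n/2$. So, over the two stages, \eqref{eq:identity} gives
\[
\sum_t \big( \ell_t(\theta^2_t) - \ell_t(\theta^1_t) \big) \leq
-\frac{(\nu_1+\nu_2)n}{2} + \frac{(\nu_2-\nu_1)n}{2} + O(1) = -\nu_1 n + O(1).
\]
During the descent the ensemble equals tracker 1. During the ascent,
\[
\ell_t(\theta_t) - \ell_t(\theta^1_t) = -\tau(\theta_t-\theta^1_t) \geq
-\big( (\nu_2-\nu_1)N + \nu_K \big)_+.
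\]
Here $N$ is negative and rises by $\tau$ each round, so these terms sum to at
least $-O(1)$.

Altogether, a complete cycle with no catch and with $W$ waiting rounds has
$\sum_t r_t \geq \nu_1 n/2 + \kappa W - O(1)$. Fix $n$ large enough that this is
at least $1+\kappa W$.

\paragraph{Summing over cycles.}

With $n$ fixed, a cycle has at most $n'$ rounds that are not waiting rounds, for
some constant $n'$. Each has $|r_t| \leq 2b$. Let $c_0 = \min\{\kappa, 1/n'\}$.
A complete cycle with no catch has $\sum_t r_t$ at least $c_0$ times its length.
Any other cycle, or initial part of a cycle, satisfies the same bound minus a
constant $C_0>0$. Therefore
\[
\Regret_T \geq c_0 T - C_0 (J_T+1).
\]
Solving for $J_T$ and substituting into \eqref{eq:catches} gives
\[
\Cov_T \leq \tau - \frac{c_0}{C_0} + \frac{\Regret_T/C_0 + n + 3}{T},
\]
which completes the proof.

\end{document}
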